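# Failure of ergodicity at every noise level in partially observed zero-sum games with compact action sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ergodic dynamic programming under partial observations is usually based on a positive joint transition kernel for the state and the observation, together with fast mixing of the hidden chain. We show that these properties do not suffice for two opposed controllers with separate observations. For every $\eta\in(0,1)$ we construct two zero-sum games with finite state and observation spaces, actions in $[0,1]$ and a continuous transition kernel. At each step the state is redrawn uniformly with probability $1-\eta$, and each player's observation is, independently, pure noise with probability $1-\eta$. In the first game the values per stage from two initial states stay apart forever. In the second they converge neither as the horizon grows nor as the discount vanishes. With finite action sets we obtain the separation only up to an arbitrary prescribed horizon.

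## 1. Introduction

Borkar and Budhiraja (2004) treat ergodic control of a partially observed Markov process by the vanishing discount method. They assume that the next state and observation have a strictly positive joint density and that the hidden chain satisfies Liapunov conditions. A coupling of two copies of the chain is used to bound differences of discounted values. One conclusion is that the optimal ergodic cost does not depend on the initial law.

These hypotheses do not mention the filter. They make equally good sense when two controllers have opposite aims and separate sensors, so that no common filter exists. The purpose of this paper is to show that the conclusion can then fail, however noisy the dynamics and the sensors are.

For one controller the subject begins with Platzman (1980). The coupling approach is due to Borkar (2000, 2003); see also the correction in Borkar (2007). Demirci et al. (2024) obtain the dynamic programming equation from a contraction property of the filter. Saha (2014) carries the coupling approach over to zero-sum games with a common observation. For finite games with public actions and signals, Chatterjee et al. (2026) prove that a positive joint kernel yields a uniform value independent of the initial law. With separate observations, long-run values are known to exist under special structures, such as an informed controller (Renault, 2012) or two independent uncontrolled chains (Gensbittel and Renault, 2015).

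In the negative direction, Vigeral (2013) and Ziliotto (2016) give games whose values do not converge. Both use absorbing states. Chatterjee et al. (2026) give such a game satisfying a weak ergodicity condition, but by their theorem its joint kernel cannot be positive. Filtering shows the same pattern. Noiseless observations can preserve the memory of an ergodic chain (Kaijser, 1975), and nondegenerate noise destroys it (van Handel, 2009). One might therefore expect independent observation noise, or at least enough of it, to make a game ergodic.

Theorem 4.1 refutes this for compact action sets and continuous kernels. At every noise level, the renormalized discounted values can grow like $(1-\alpha)^{-1}$, and the vanishing discount limit can fail to exist. We know of no published example of either kind with a positive joint kernel. The state and observation spaces are finite but depend on the noise level. Whether such an example exists with finite action sets is left open.

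Since the hidden chain forgets almost at once, the memory has to reside with the players, one of whom would like to lose it. In our games an action is a report of the player's whole observation record. Either record alone is i.i.d. uniform, but together they contain a faint chain of authentication tags. A player who alters or discards part of his record breaks the chain in a way that points to him, with a small but fixed bias. The transition kernel inspects the reports on a hierarchy of time scales. Each scale either finds a break and rules against its author, or passes on the ruling of the next scale. This transmission preserves expectations up to summable errors, so the bias survives.

Three ideas are borrowed:

- Games in which the players report their signals and the first inconsistent report loses appear in Gensbittel et al. (2022), as one-stage games with exact consistency checks.
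- Rare inspections of ever longer stretches of the past underlie the nonuniqueness example of Bramson and Kalikow (1993), which has no controllers.
- Our tags are variants of those of Wegman and Carter (1981) and Cramer et al. (2008).

The work here lies in withstanding heavy noise and an opponent at the same time.

Section 2 formulates the problem. Section 3 describes the state, the observations and the tests applied to the reports. Section 4 completes the construction and proves the main theorem. Section 5 gives consequences for finite action sets and finite memory. Appendix A constructs the statistic that identifies a liar.

## 2. The control problem

Let $S$ and $W$ be finite sets and $U$ a compact metric space. Player $i\in\{1,2\}$ has a $U$-valued control process $\{Z^i_n\}_{n\ge0}$ and a $W$-valued observation process $\{Y^i_n\}_{n\ge1}$. Given the past, the probability that $(X_{n+1},Y^1_{n+1},Y^2_{n+1})=(x',y^1,y^2)$ is

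$$p(X_n,Z^1_n,Z^2_n,x')\,Q^1(x',y^1)\,Q^2(x',y^2). \tag{1}$$

Here $p$ is a transition kernel, continuous in the controls, and $Q^1,Q^2$ are stochastic matrices.

Each player has a private random seed, independent of everything else. A *strategy* for player $i$ specifies $Z^i_n$ as a measurable function of his seed and $Y^i_1,\dots,Y^i_n$. The initial state $X_0=x$ is known to both. At time $n$, player 2 pays player 1 the amount $k(X_n)$, where $k:S\to[-1,1]$. Payments are not observed.

Let $v_n(x)$ and $V_\alpha(x)$, for $\alpha\in(0,1)$, be the values of the games with payoffs

$$\frac1n\,\mathbb E\sum_{t=1}^{n}k(X_t)\qquad\text{and}\qquad \mathbb E\sum_{t\ge0}\alpha^t k(X_t).$$

Pure strategies form compact metric spaces on which these payoffs are continuous. The values therefore exist by the minimax theorem (Sion, 1958).

Call the game *$\eta$-noisy* if, for all arguments,

$$p\ge\frac{1-\eta}{|S|},\qquad Q^1\ge\frac{1-\eta}{|W|},\qquad Q^2\ge\frac{1-\eta}{|W|}. \tag{2}$$

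**Remark.** Under (2) the joint kernel (1) is bounded away from zero. Two copies of the hidden chain can be coupled in one step with probability at least $1-\eta$, whatever the controls. For $\eta<1/3$ the contraction hypothesis of Demirci et al. (2024, Theorem 1.1) also holds. A single controller who holds both controls and sees both observations then has an ergodic dynamic programming equation.

## 3. A game of reports

Fix $\eta\in(0,1)$. Let $F$ be the field with $q$ elements, where $q$ is a large prime to be chosen in terms of $\eta$. Constants in $O(1/q)$ are absolute.

A *key* is a vector $K=(\kappa,\rho^1,\rho^2,\tau^1,\tau^2)\in F^5$. A *word* is an element of $W=F^7$. The first five coordinates of a word are its *key part*, the sixth is its *vote* and the seventh is its *marker*. For a word $a$, put $s(a)=\pm1$ if its vote is $\pm1$, and $s(a)=0$ otherwise. Define

$$h(\kappa,\rho,a)=\rho\kappa+\sum_{r=1}^7a_r\kappa^{r+1}.$$

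The key $K$ *accepts $a$ from player $i$* if $\tau^i=h(\kappa,\rho^i,a)$. A *fresh key* for a pair of words $(a^1,a^2)$ has $\kappa,\rho^1,\rho^2$ independent and uniform, and $\tau^i=h(\kappa,\rho^i,a^i)$.

Let $S=W\times W\times F^5$. For $x=(a^1,a^2,K)$, set

$$Q^i(x,\cdot)=\eta\,\delta_{a^i}+(1-\eta)\,\mathrm{Unif}(W),\qquad k(x)=s(a^1+a^2).$$

The controls act only through a continuous function $m=m(x,u^1,u^2)\in[-1,1]$, to be specified in Section 4. The results of the present section hold for any $m$.

With probability $1-\eta$, the next state is uniform on $S$. With probability $\eta$ it is produced as follows.

1. Draw $\xi\in\{-1,1\}$ with mean $m$, and draw $\zeta$ uniformly from $F$.
2. Draw the two new words uniformly, subject to their sum being $(K,\xi,\zeta)$.
3. Draw a fresh key for the two new words.

This game is $\eta$-noisy. Its initial state will be $x^\sigma$, $\sigma=\pm1$, where

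$$x^+=(0,0,(0,0,0,0,1)),\qquad x^-=(0,0,(0,0,0,1,0)).$$

The key of $x^+$ accepts every word from player 1 and none from player 2. The key of $x^-$ does the opposite.

Until the end of Section 4 we take $U=W^{\mathbb N}$ with the product topology. At time $n$, the coordinate $u^i_j$ is read as a report of $Y^i_{n+1-j}$. The *truthful* strategy is

$$Z^i_n=(Y^i_n,Y^i_{n-1},\dots),$$

where the $Y^i_t$ for $t\le0$ are i.i.d. uniform words taken from the player's seed.

Put $g_j=u^1_j+u^2_j$. *Test $j$* applies a key to the words $u^1_j,u^2_j$. It uses the key of the current state if $j=1$, and the key part of $g_{j-1}$ if $j\ge2$. Let $\kappa_j$ be the first coordinate of this key, and let $P^i_j$ be the indicator that it accepts $u^i_j$ from player $i$. The *outcome* of the test is $(P^1_j,P^2_j,1\{\kappa_j=0\})$. For $\theta\in\{-1,0,1\}$, define

$$P_j=P^1_jP^2_j\,1\{\kappa_j\ne0\},\qquad A_j(\theta)=(P^1_j-P^2_j)\big(1\{\kappa_j\neq0\}+\theta\,1\{\kappa_j=0\}\big).$$

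At time $n$, the *date* of test $j$ is $t=n+1-j$.

Suppose from now on that player 1 is truthful and player 2 uses an arbitrary strategy. Each statement below has a *mirror image*, in which the players are exchanged and the signs of $\sigma$, $A_j$, $s$ and $m$ are reversed. The construction respects this exchange, so the same proofs give the mirror statements for the same game.

It is convenient to realize the process as follows. For $t\ge1$, take the following variables, all independent:

- Bernoulli variables $\omega_t,\chi^1_t,\chi^2_t$ with mean $\eta$;
- uniform words $\tilde N^1_t,\tilde N^2_t,Y^2_t$;
- a uniform $M_t\in F$.

Put $N^i_t=(1-\chi^i_t)\tilde N^i_t$ and $\gamma_t=\omega_t\chi^1_t\chi^2_t$. Construct $X_t=(a^1_t,a^2_t,K_t)$ by setting $a^2_t=Y^2_t-N^2_t$ and prescribing the sum $a^1_t+a^2_t$. The marker of this sum is $M_t$ minus the marker of $N^1_t+N^2_t$. If $\omega_t=1$, its other coordinates are $(K_{t-1},\xi_t)$ and $K_t$ is fresh. If $\omega_t=0$, these coordinates and $K_t$ are uniform. These draws use new independent randomness. Finally, set $Y^1_t=a^1_t+N^1_t$.

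This gives the law (1), and the marker of $Y^1_t+Y^2_t$ is $M_t$.

We condition throughout on the seed of player 2 and on the entire sequence $\{Y^2_t\}$. This leaves the law of the other primitive variables unchanged and makes all actions of player 2 deterministic. Our bounds are uniform in the conditioning, so they also hold without it. Let $\mathscr F_t$ be generated by the seed of player 1 and the variables of times at most $t$.

At time $n$, the *lies* of player 2 are

$$e_j=Z^2_{n,j}-Y^2_{n+1-j},\qquad 1\le j\le n,$$

and we put $e_0=0$. The *first lie* is the least $j$ with $e_j\ne0$, if there is one. Test $j$ is *clean* if $j\le n$, $e_j=0$ and the key part of $e_{j-1}$ is zero. It is a *front* if it is unclean and test $j-1$ is clean.

A sequence is *1-dependent* if any two subfamilies whose index sets are at distance at least 2 are independent.

**Lemma 3.1.** *For each date $t$ in a finite set, choose a time $n(t)\ge\max(t,1)$, and let $O_t$ be the outcome at time $n(t)$ of the test of date $t$. Then $\{O_t\}$ is 1-dependent and independent of $\{M_t\}$. Moreover, the joint law of the outcomes of $r$ consecutive clean tests with indices $j\ge2$ depends only on $r$, $\eta$ and $q$.*

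**Proof.** Condition on all the variables $\omega,\chi,N,M$. Consider test $j$ of date $t\ge1$, and condition also on everything generated before $K_t$. This determines the outcomes of earlier dates. The tested words are $a^i_t+f^i$, where

$$f^1=N^1_t,\qquad f^2=N^2_t+e_j.$$

If $\omega_t=0$, or if $j\geq2$ and $\omega_{t+1}=0$, the key used is uniform. The three components of the outcome are then independent Bernoulli variables with mean $1/q$.

Otherwise the key used is $K_t+d$, where $K_t$ is fresh. The offset $d$ is the key part of $N^1_{t+1}+N^2_{t+1}+e_{j-1}$, or $0$ if $j=1$. There are two cases.

If $d_\kappa\neq0$, then for fixed $\kappa$ the acceptance equation for player $i$ is affine in $\rho^i$ with slope $d_\kappa$. The outcome therefore has the same law as for a uniform key.

If $d_\kappa=0$, the equation reduces to

$$h(\kappa,d_{\rho^i},f^i)=d_{\tau^i}, \tag{3}$$

which does not involve $a^i_t$.

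In every case, the conditional law of the outcome depends only on the lies and on $\omega,N$ at times $t$ and $t+1$. The tests of positive date are thus conditionally independent of one another and of the tests of nonpositive date.

An outcome of date $t<0$ is a function of $Y^1_t$ and $Y^1_{t+1}$. The outcome of date $0$ is a function of $Y^1_0,\omega_1,N^1_1,N^2_1$ and the uniform draw used when $\omega_1=0$. Hence, given $\{M_t\}$, the outcomes have the joint law of variables $\Phi_t(\mathcal V_t,\mathcal V_{t+1})$ with independent $\mathcal V_t$, and this law does not involve $\{M_t\}$. This proves the first claim.

For a clean test the lies do not enter $f^i$ or $d$, which proves the second. $\square$

The law in the second claim is the law under truthful play by both players. It is therefore the same in the mirror setting, and it does not depend on $m$. Let $\bar P$ and $\bar A(\theta)$ be the means of $P_j$ and $P_{j-1}A_j(\theta)$ under this law. For $\theta=\pm1$, put

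$$\Delta_j=P_{j-1}A_j(\theta)-\bar A(\theta).$$

**Lemma 3.2.** *The following hold at any time $n\ge1$.*

*(a) For $j\geq2$, $\mathbb EP_j=\bar P=\eta^6+O(1/q)$ if test $j$ is clean, and $\mathbb EP_j=O(1/q)$ otherwise.*

*(b) For $j\ge3$,*

$$\mathbb E\Delta_j=\begin{cases}0&\text{if tests }j-1\text{ and }j\text{ are clean},\\ O(1/q)&\text{if test }j-1\text{ is unclean},\\ \eta^8+O(1/q)&\text{if }j\le n\text{ is a front},\\ \sigma\theta\eta^6+O(1/q)&\text{if }j=n+1\text{ is a front}.\end{cases}$$

*(c) If there is no lie, then $\mathbb EA_j(0)=0$ for all $j$. If the first lie is $j_*$, then $\mathbb EA_j(0)=0$ for $j<j_*$, and $\mathbb EA_{j_*}(0)\ge\eta^5-O(1/q)$.*

**Proof.** Equation (3) always holds if $(d_{\rho^i},d_{\tau^i},f^i)=0$, and has at most eight roots otherwise. If $j\ge2$ and $\chi^1_{t+1}\chi^2_{t+1}=0$, the key used is uniform. If $\chi^i_t=0$, then $f^i$ is uniform. So for a test $j\le n$ of date $t$, outside an event of probability $O(1/q)$,

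$$P_j=\gamma_{t+1}\gamma_t\,1\{j\text{ is clean}\}$$

and, provided $e_{j-1}=0$,

$$A_j(\theta)=\gamma_{t+1}\,\omega_t\big(\chi^1_t-\chi^2_t\,1\{e_j=0\}\big).$$

For $j=1$, replace $\gamma_{t+1}$ by $1$.

For $j>n$, the word of player 1 is uniform and independent of the key, so $\mathbb EP_j\le1/q$. If $e_n=0$, test $n+1$ uses $K_0$ when $\gamma_1=1$, which gives $A_{n+1}(\theta)=\sigma\theta$. When $\gamma_1=0$ it uses a uniform key. Tests $j>n+1$ always use uniform keys.

Taking expectations gives (a), the estimate $\bar A(\theta)=O(1/q)$, (b), and the last assertion of (c).

For the exact zeros in (c), note that $\mathbb EA_j(0)=0$ for a uniform key. The same holds for a fresh key with $d=0$ and $e_j=0$, since $(f^1,f^2)$ is then exchangeable. Finally, $A_j(0)=0$ for the key $K_0$. $\square$

## 4. Main results

The first step is that substantial lying can be attributed to its author, with a bias that does not shrink as the inspected window grows. This includes the case of a single front.

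**Lemma 4.1.** *There is $c_0\in(0,1)$, depending only on $\eta$, such that the following holds for all sufficiently large $q$ and then all sufficiently large $L$. For $\theta=\pm1$, there is a $[-1,1]$-valued function $B$ of the outcomes of $L+1$ consecutive tests $j_0,\dots,j_0+L$ such that $\mathbb EB\ge c_0$ whenever*

- *$j_0\ge2$ and test $j_0$ is clean;*
- *at least $L^{2/3}$ of the other tests are unclean;*
- *$\sigma\theta=1$ or $j_0+L\le n$.*

*In the mirror setting, the same function satisfies $\mathbb EB\le-c_0$.*

The proof is in Appendix A. Fix $q$ so large that this lemma holds and that, in Lemma 3.2,

$$\bar P\ge\eta^6/2,\qquad \mathbb EP_j\le\bar P/4\ \text{ for unclean }j\ge2,\qquad \mathbb EA_{j_*}(0)\ge\eta^5/2. \tag{4}$$

We now define $m$. It depends on a sequence of signs $\theta_1,\theta_2,\dots$ and on integers $L_1,L_2,\dots$ to be chosen later. Write

$$[y]=\max(-1,\min(1,y)),\qquad \lambda=\eta^5/10,\qquad b_\ell=q^{-1}(1-1/q)^{\ell-1}.$$

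For a level $\ell\ge1$, put $L=L_\ell$ and $J=\{\ell+3,\dots,\ell+2+L\}$. Let $B_\ell$ be the function of Lemma 4.1 with $j_0=\ell+2$ and $\theta=\theta_\ell$. Let $\psi_j$ be the indicator that $g_{j+1},\dots,g_{j+\ell}$ have nonzero markers and $g_{j+\ell+1}$ has marker zero. Define

$$\hat\nu=\sum_{j\in J}(\bar P-P_j),\qquad w_\ell=\max\big(0,[L^{-3/4}\hat\nu]\big),\qquad D_\ell=\frac{\sum_{j\in J}\psi_j\,s(g_j)}{L\,\eta^3\lambda^{\ell+4}\,b_{\ell+1}},$$

and

$$\mu_\ell=w_\ell B_\ell+(1-w_\ell)[D_\ell].$$

Here $\mu_\ell$ is the ruling of level $\ell$. The weight $w_\ell$ detects lying, $B_\ell$ attributes it, and $D_\ell$ estimates the past rulings of level $\ell+1$. Note that $\mu_\ell$ uses only finitely many reported words, all with indices at least $\ell+1$.

Let $R$ be the least $j$ for which $g_j$ has marker zero. Set

$$m=\Pi+\lambda^{R+3}\mu_R,\qquad \Pi=\sum_{j\ge1}\lambda^jA_j(0), \tag{5}$$

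omitting the term $\lambda^{R+3}\mu_R$ if $R=\infty$. Then $|m|\le1$. Also, $m$ is a uniform limit of functions of finitely many coordinates, so it is continuous. The term $\Pi$ penalizes recent lies, including those aimed at changing $R$.

Write $m_n$, $\Pi_n$ and $\mu_\ell(n)$ for the values at time $n$. For $n\ge\ell+2$, define

$$\tilde\mu_\ell(n)=\begin{cases}\mu_\ell(n)&\text{if }e_1=\dots=e_{\ell+2}=0\text{ at time }n,\\ 1&\text{otherwise},\end{cases}$$

and

$$\mathcal E_{n,\ell}=\{M_t\neq0\text{ for }n-\ell+2\le t\le n,\ \ M_{n-\ell+1}=0\}.$$

The variable $\tilde\mu_\ell(n)$ is $\mathscr F_{n-\ell}$-measurable. The event $\mathcal E_{n,\ell}$ has probability $b_\ell$ and is independent of $\mathscr F_{n-\ell}$.

**Lemma 4.2.** *Let $n\geq\ell+2$. Then*

$$m_n\ge\lambda^{\ell+3}\tilde\mu_\ell(n)+\Pi_n-\mathbb E\Pi_n\quad\text{on }\mathcal E_{n,\ell}, \tag{6}$$

$$m_n\ge-\lambda^{\ell+4}+\Pi_n-\mathbb E\Pi_n\quad\text{outside }\mathcal E_{n,1}\cup\dots\cup\mathcal E_{n,\ell}. \tag{7}$$

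**Proof.** By Lemma 3.2(c), $\mathbb E\Pi_n=0$ if there is no lie. If the first lie is $j$, then by (4),

$$\mathbb E\Pi_n\ge\lambda^j\Big(\frac{\eta^5}2-\frac{\lambda}{1-\lambda}\Big)\ge3\lambda^{j+1}.$$

Consider the event $\mathcal E_{n,\ell}$. If there is no lie up to index $\ell+2$, then $R=\ell$ and (6) follows. Otherwise the first lie is some $j\le\ell+2$, and $R\ge\min(j,\ell)\ge j-2$. Hence

$$\mathbb E\Pi_n-\lambda^{R+3}\ge2\lambda^{j+1}\ge\lambda^{\ell+3},$$

which again gives (6).

In the situation of (7), either $R>\ell$, or there is a first lie $j\le R$. In both cases $\mathbb E\Pi_n-\lambda^{R+3}\ge-\lambda^{\ell+4}$. $\square$

Put $\phi_\ell(n)=\min(c_0,\mathbb E\tilde\mu_\ell(n))$.

**Lemma 4.3.** *Suppose that $L_\ell$ exceeds a threshold depending only on $\eta$, $q$ and $\ell$. Let $n\ge\ell+2$, and assume that $\sigma\theta_\ell=1$ or $n\ge L_\ell+\ell+2$. Then*

$$\phi_\ell(n)+c_02^{-\ell-1}\ge\begin{cases}c_0&\text{if }n\le L_\ell/2,\\ \min_t\phi_{\ell+1}(t)&\text{otherwise},\end{cases}$$

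*where the minimum is over $\max(\ell+3,\,n-L_\ell-\ell-2)\le t\le n$.*

**Proof.** We may assume that there is no lie up to index $\ell+2$, so that test $\ell+2$ is clean. Below, $o(1)$ refers to $L=L_\ell\to\infty$. It is uniform in $n$, the strategy of player 2, the signs, and the other $L_i$.

Let $\nu$ be the number of unclean tests in $J$. By (4) and Lemma 3.1,

$$\eta^6\nu/4\le\mathbb E\hat\nu\le\nu,\qquad \operatorname{Var}\hat\nu\le3L. \tag{8}$$

Put $\bar w=[L^{-3/4}\mathbb E\hat\nu]$. Then $\mathbb E|w_\ell-\bar w|=o(1)$. If $\nu\ge L^{2/3}$, Lemma 4.1 applies. If $\nu<L^{2/3}$, then $\bar w=o(1)$. In both cases,

$$\mathbb E\mu_\ell(n)\ge\bar w\,c_0+(1-\bar w)\,\mathbb E\big([D_\ell]\big)-o(1). \tag{9}$$

If $n\le L/2$, then $\nu\ge L/2$, so $\bar w=1$ for large $L$. Whenever $\bar w=1$, the claim follows from (9).

It remains to treat the case $\bar w<1$, in which $\nu\le4\eta^{-6}L^{3/4}$. Let $\mathcal T$ be the deterministic set of times $t=n-j$ such that $j,\dots,j+\ell+3$ are clean tests in $J$. These times lie in the stated range. At most $(\ell+4)(\nu+1)=o(L)$ indices $j\in J$ are excluded.

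For $t=n-j\in\mathcal T$, let $1_t$ be the indicator of $\mathcal E_{t,\ell+1}$. Then

$$\psi_j\,s(g_j)=1_t\,s(Y^1_{t+1}+Y^2_{t+1}).$$

The vote of $Y^1_{t+1}+Y^2_{t+1}$ is $\xi_{t+1}$ if $\gamma_{t+1}=1$, and is uniform otherwise. So

$$\mathbb E\big(s(Y^1_{t+1}+Y^2_{t+1})\mid\mathscr F_t\big)=\eta^3m_t.$$

Applying (6) at level $\ell+1$ gives

$$\begin{aligned}\psi_j\,s(g_j)\ \ge\ &\eta^3\lambda^{\ell+4}b_{\ell+1}\,\tilde\mu_{\ell+1}(t)\\ &+\eta^3\lambda^{\ell+4}(1_t-b_{\ell+1})\,\tilde\mu_{\ell+1}(t)\\ &+\eta^3\,1_t\,(\Pi_t-\mathbb E\Pi_t)\\ &+1_t\big(s(Y^1_{t+1}+Y^2_{t+1})-\eta^3m_t\big).\end{aligned}$$

Summed over $\mathcal T$, each of the last three lines has $L^2$ norm $O(\sqrt{\ell L})$, for the following reasons.

- The terms of the second line are bounded and $\mathscr F_t$-measurable, with mean zero given $\mathscr F_{t-\ell-1}$.
- In the third line, expand $\Pi_t$ by (5). For a fixed test index, different times give different dates. By Lemma 3.1, the centred terms are 1-dependent and independent of the $1_t$. The weights $\lambda^j$ are summable.
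- The terms of the fourth line are bounded martingale differences.

Thus

$$D_\ell\ge\frac1L\sum_{t\in\mathcal T}\tilde\mu_{\ell+1}(t)-\mathcal R,$$

where $\mathcal R\ge0$ and $\mathbb E\mathcal R=o(1)$. The first term on the right lies in $[-1,1]$, so the same inequality holds for $[D_\ell]$. Since $|\mathcal T|/L\to1$, the claim follows from (9). $\square$

Choose the $L_\ell$ successively above these thresholds, with

$$L_\ell\ge\max(2\ell+6,\ \ell^2T_\ell),\qquad\text{where}\quad T_\ell=\ell+2+\sum_{i<\ell}(L_i+i+2).$$

**Corollary 4.1.** *There are $c>0$ and $\ell_0$ such that truthful play by player 1 ensures $\mathbb Ek(X_{n+1})\ge2c$ in each of the following cases:*

*(a) $\sigma\theta_\ell=1$ for all $\ell$, and $n\ge\ell_0+2$;*

*(b) $\sigma\theta_{\ell^*}=1$ and $T_{\ell^*}\le n\le L_{\ell^*}/2$, for some $\ell^*\ge\ell_0$.*

**Proof.** In case (a), put $\ell^*=n-2$. Start from any level $\ell\le\ell^*$ at time $n$, and iterate Lemma 4.3. The level increases at each step and the time does not.

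In case (a), the lemma always applies, and the iteration stops because $L_i\to\infty$. In case (b), the choice of $T_{\ell^*}$ keeps the time at least $L_i+i+2$ at each level $i<\ell^*$, and the iteration stops at level $\ell^*$. The accumulated error is at most $c_0/2$. Hence

$$\mathbb E\tilde\mu_\ell(n)\ge c_0/2\qquad\text{for all }\ell\le\ell^*.$$

Now use (6) on the disjoint events $\mathcal E_{n,1},\dots,\mathcal E_{n,\ell^*}$, and (7) outside their union. Since $\mathcal E_{n,\ell}$ is independent of $\tilde\mu_\ell(n)$,

$$\mathbb Em_n\ge\sum_{\ell\le\ell^*}b_\ell\lambda^{\ell+3}\,\mathbb E\tilde\mu_\ell(n)-\lambda^{\ell^*+4}\ge\tfrac12b_1\lambda^4c_0-\lambda^{\ell^*+4}.$$

Finally, $\mathbb Ek(X_{n+1})=\eta\,\mathbb Em_n$. Take $c=\eta b_1\lambda^4c_0/8$, and choose $\ell_0$ with $\lambda^{\ell_0}\le b_1c_0/4$. $\square$

**Theorem 4.1.** *For every $\eta\in(0,1)$ there are a constant $c>0$, finite sets $S$ and $W$, states $x^+,x^-\in S$, and two $\eta$-noisy games of the form (1), with $U=[0,1]$ and continuous kernels, having the following properties.*

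*(i) In the first game, for all large $n$,*

$$v_n(x^+)\ge c,\qquad v_n(x^-)\le-c.$$

*Each bound is guaranteed by a strategy that does not depend on $n$. Moreover, for all $\alpha$ close to $1$,*

$$V_\alpha(x^+)-V_\alpha(x^-)\ge\frac{2c}{1-\alpha}.$$

*(ii) In the second game,*

$$\liminf_{n\to\infty}v_n(x^+)\le-c,\qquad \limsup_{n\to\infty}v_n(x^+)\ge c,$$

*and the same inequalities hold for $(1-\alpha)V_\alpha(x^+)$ as $\alpha\to1$.*

**Proof.** For (i), take $\theta_\ell=1$ for all $\ell$. Apply Corollary 4.1(a) at $x^+$ and its mirror image at $x^-$.

For (ii), take $\theta_\ell=(-1)^\ell$ and $X_0=x^+$. Consider the times $T_\ell\le n\le L_\ell/2$. For large even $\ell$, player 1 ensures $\mathbb Ek(X_{n+1})\ge2c$ at all these times, by Corollary 4.1(b). For large odd $\ell$, player 2 ensures $\mathbb Ek(X_{n+1})\le-2c$, by the mirror statement. Since $T_\ell/L_\ell\to0$, the total weight of these times tends to one for the horizon $\lfloor L_\ell/2\rfloor$. The same is true of their normalized discounted weight when $1-\alpha=(T_\ell L_\ell)^{-1/2}$.

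It remains to replace $W^{\mathbb N}$ by $[0,1]$. Identify $W^{\mathbb N}$ homeomorphically with the Cantor set. For $u$ in that set, let $\vartheta_u=\delta_u$. For $u$ in a gap, let $\vartheta_u$ be the law on the two endpoints of the gap with mean $u$. The map $u\mapsto\vartheta_u$ is weakly continuous. Integrating $p$ against $\vartheta_{u^1}\otimes\vartheta_{u^2}$ therefore gives a continuous kernel that satisfies (2). Each new action has the effect of a private lottery over old ones, so the guarantees of the truthful strategies persist. $\square$

**Remark.** An ergodic dynamic programming equation with constant gain $\beta$ and a bounded solution, on any space of information states, would give $v_n(x)\to\beta$ for every $x$. Neither game admits one.

## 5. Finite action sets and finite memory

Both statements of this section concern the game of Theorem 4.1(i). The first shows that, even for finite games, no rate of forgetting can be given in terms of $|S|$, $|W|$ and $\eta$ alone. In particular, the coupling time of the hidden chain does not provide one.

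**Corollary 5.1.** *There is $n_1$ with the following property. For every $N\ge n_1$, the actions can be restricted to a finite subset of $[0,1]$ so that*

$$v_n(x^+)-v_n(x^-)\ge c\qquad\text{for }n_1\le n\le N.$$

**Proof.** Take a finite net in $[0,1]$ and round the truthful actions to it. The kernel is uniformly continuous, and the opponent does not observe actions. For a fine enough net, rounding therefore changes each of the first $N$ expected payments by at most $c/2$, whatever the opponent does. $\square$

Say that a strategy of player 1 has a *window of length $r$* if, from time $r$ on, each action is drawn afresh from a law that depends only on his last $r$ observations. Such strategies do not approach the value as $r$ grows.

**Corollary 5.2.** *Let $X_0=x^+$. If player 1 uses a strategy with a finite window, then for every $n$, player 2 can hold the expected average payment over $n$ steps to at most $-c+O(1/n)$. The implied constant may depend on the window length.*

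**Proof.** From time $r$ on, player 2 faces a time-homogeneous control problem. Its hidden state consists of $X_t$ and the window of player 1. Let $\underline v_n$ be the least expected total payment over $n$ steps, minimized over the pure strategies of player 2 and over the initial hidden state. Then $\underline v_{n+r}\le\underline v_n+r$.

Take a minimizer for $n+r$ steps. By (2), after $r$ steps every combination of a hidden state and an observation string of player 2 has probability at least some $\epsilon_r>0$. Each corresponding continuation payment is at least $\underline v_n$, and their mean is at most $\underline v_n+2r$. So each is at most $\underline v_n+2r/\epsilon_r$.

Fixing the observation string gives one strategy that achieves this bound from every hidden state. Hence the best total payments that player 2 can achieve from $x^+$ and from $x^-$ differ by a bounded amount. From $x^-$ he achieves at most $-cn$ for large $n$. $\square$

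We do not know whether Theorem 4.1 can hold with a fixed finite action set or with a kernel that is Lipschitz in the actions. The corresponding question for partially observed nondegenerate diffusions is also left open.

## Appendix A

Here we prove Lemma 4.1. The statistic weights the $\Delta_j$ by exponential sums over intervals, as in Shiryaev–Roberts change-point detection. Randomly chosen tests are used to locate the fronts, and the others are used to attribute them.

Let $J=\{j_0+1,\dots,j_0+L\}$. Let $\nu\ge L^{2/3}$ be the number of unclean tests in $J$, and put $\hat\nu=\sum_{j\in J}(\bar P-P_j)$. Take $q$ so large that (4) holds and $\mathbb E\Delta_j\ge\eta^8/2$ at every front in $J$. The latter is possible by Lemma 3.2(b) and the third hypothesis of the lemma. Then (8) holds too. Put

$$\delta=\eta^6/16,\qquad\varepsilon=\delta/100,\qquad\varrho=\varepsilon\delta/2.$$

**The statistic.** Let $\{\iota_j\}$ be independent fair bits, independent of the game. Define

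$$z_j=\iota_j(\bar P/2-P_j),\qquad \Delta'_j=\Delta_j\prod_{|i-j|\le2}(1-\iota_i).$$

The $z_j$ are 1-dependent and satisfy $|z_j|\le1$. By (4),

$$\mathbb Ez_j\le-\delta\ \text{ if }j\text{ is clean},\qquad \mathbb Ez_j\ge\delta\ \text{ otherwise}. \tag{A.1}$$

For a nonempty integer interval $I\subset J$, let

$$G_I=\exp\Big(\varepsilon\sum_{j\in I}z_j\Big).$$

For clean $j$, we have $\mathbb Ee^{4\varepsilon z_j}\le1-4\varepsilon\delta+16\varepsilon^2\le e^{-4\varrho}$. Separating even and odd indices by the Cauchy–Schwarz inequality gives

$$\mathbb EG_I^2\le e^{-2\varrho|I|}\quad\text{if all tests in }I\text{ are clean}. \tag{A.2}$$

By Lemma 3.1, the mean of $G_I$ for such an interval is a constant $\Gamma_{|I|}$, and $\Gamma_r\le e^{-\varrho r}$. Set

$$C_0=\sum_{r\ge1}(r+1)e^{-\varrho r},\qquad C_1=4(C_0+1)/\eta^6,$$

$$\Xi=\sum_IG_I\,\Delta'_{\min I},\qquad\Theta=\sum_I\big(G_I-\Gamma_{|I|}\big)+C_1\hat\nu.$$

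Let $B$ be the average over the bits $\iota_j$ of $[\Xi/(2\Theta)]$, read as $0$ when $\Theta\le0$. This is a function of the test outcomes alone. In the mirror setting $\Xi$ changes sign and $\Theta$ does not, so it suffices to prove $\mathbb EB\ge c_0$.

**Removing the clean intervals.** Call $I=[i,i']$ *good* if the tests $i-1,\dots,i'$ are all clean, and *bad* otherwise. There are at most $(r+1)\nu$ bad intervals of length $r$. By (8), the deterministic number

$$\Lambda=C_1\mathbb E\hat\nu-\sum_{I\text{ bad}}\Gamma_{|I|}$$

lies in $[\nu,C_1\nu]$. Put

$$\Sigma=\sum_{I\text{ bad}}G_I,\qquad H_I=\frac{G_I}{\Sigma+\Lambda}.$$

For $I=[i,i']$, let $G^\circ_I$ and $H^\circ_I$ be obtained by setting $z_j=0$ for $|j-i|\le2$ wherever these variables occur, including in $\Sigma$. They are independent of the outcomes of tests $i-1$ and $i$ together with the bits $\iota_{i-2},\dots,\iota_{i+2}$. They agree with $G_I$ and $H_I$ when these five bits vanish. Hence

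$$\mathbb E(H_I\Delta'_i)=2^{-5}\,\mathbb EH^\circ_I\;\mathbb E\Delta_i,\qquad e^{-10\varepsilon}\le H_I/H^\circ_I\le e^{10\varepsilon}, \tag{A.3}$$

and the first identity also holds with $G$ in place of $H$.

For good $I$, both $G_I-\Gamma_{|I|}$ and $G_I\Delta'_{\min I}$ therefore have mean zero. Among the intervals of a fixed length $r$, each such term is independent of all but $O(r)$ others. By (A.2), their sum has $L^2$ norm $O(\sqrt{rL}\,e^{-\varrho r})$. Summing over $r$ and using (8), we obtain

$$\Xi=\sum_{I\text{ bad}}G_I\Delta'_{\min I}+\mathcal R_1,\qquad \Theta=\Sigma+\Lambda+\mathcal R_2,$$

where $\mathcal R_1$ and $\mathcal R_2$ have $L^2$ norms $O(\sqrt L)$, with constants depending only on $\eta$.

Now $\Lambda\ge L^{2/3}$, and the displayed sum over bad intervals is at most $2\Sigma$ in absolute value. Consequently, as $L\to\infty$ and uniformly in the lies,

$$\mathbb EB=\frac12\sum_{I\text{ bad}}\mathbb E(H_I\Delta'_{\min I})+o(1). \tag{A.4}$$

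Every unclean singleton is a bad interval, so $\Sigma\ge\nu/2$. Therefore

$$\Psi:=\sum_{I\text{ bad}}\mathbb EH_I\ge\frac1{1+2C_1}. \tag{A.5}$$

**The weight carried by fronts.** For $i<i'$, we have $H_{[i+1,i']}=H_{[i,i']}\,e^{-\varepsilon z_i}$. By (A.3),

$$\big|H_{[i+1,i']}-H_{[i,i']}+\varepsilon z_iH^\circ_{[i,i']}\big|\le13\varepsilon^2H^\circ_{[i,i']}.$$

Since $z_i$ is independent of $H^\circ_{[i,i']}$, taking expectations and using (A.1) gives

$$\begin{aligned}\mathbb EH_{[i,i']}&\le(1-\varrho)\,\mathbb EH_{[i+1,i']}&&\text{if }i\text{ is clean},\\ \mathbb EH_{[i+1,i']}&\le(1-\varrho)\,\mathbb EH_{[i,i']}&&\text{if }i\text{ is unclean}.\end{aligned} \tag{A.6}$$

Assign a front $j\le i'$ to each bad interval $[i,i']$ as follows.

- If test $i-1$ is unclean, let $j$ be the first index of the run of unclean tests containing it. This index lies in $J$, because test $j_0$ is clean.
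- If test $i-1$ is clean, let $j$ be the first unclean index in $[i,i']$.

In both cases, (A.6) gives

$$\mathbb EH_{[i,i']}\le(1-\varrho)^{|i-j|}\,\mathbb EH_{[j,i']}.$$

Since $\sum_{i\in\mathbb Z}(1-\varrho)^{|i-j|}\le2/\varrho$, it follows that

$$\sum_{I:\ \min I\text{ is a front}}\mathbb EH_I\ \ge\ \varrho\Psi/2. \tag{A.7}$$

**Conclusion.** We have $\mathbb E\Delta_i\ge\eta^8/2$ at fronts, and $\mathbb E\Delta_i\ge-O(1/q)$ elsewhere by Lemma 3.2(b). Combining (A.3), (A.4) and (A.7),

$$\mathbb EB\ge2^{-6}\Big(\frac{\eta^8\varrho}{8}-O(1/q)\Big)\Psi-o(1).$$

The constants $\varrho$ and $C_1$ depend only on $\eta$. Choose $q$ so that the expression in parentheses is at least $\eta^8\varrho/16$. By (A.5), the lemma then holds for all large $L$ with

$$c_0=\frac{2^{-11}\eta^8\varrho}{1+2C_1}.\qquad\square$$
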